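# A feedback barrier to support recovery for high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the support recovery and asymptotic normality results of Marushkevych, Pina and Podolskij for sparse linear drifts can be improved. As in their work, the process is a stationary dissipative diffusion of arbitrary dimension, and its empirical Fisher information is sub-Gaussian with constant $\mathcal K$ at the observation horizon $T$. Suppose that $s$ of the $p$ coefficients are active, the Fisher information is normalised and non-degenerate, and $\mathcal Ks\log p\le cT$. We prove that the smallest signal allowing support recovery is of exact order
$$\sqrt{\frac{\log p}{T}}+\frac{\sqrt{\mathcal K}\,s}{T}.$$
The second term has no counterpart in regression with exogenous design, and it binds every estimator. When $\mathcal Ks^2/T\to\infty$, it excludes uniformly $\sqrt T$-consistent estimation of a single coefficient, even if the support is known. An iterated adaptive Lasso attains the threshold, and it is asymptotically normal when $\mathcal Ks^2/T\to0$. The lower bound places a random code in the parameter and a feedback decoder in the drift. It relies on concentration being assumed only at the horizon $T$. If concentration holds at every horizon with a fixed $\mathcal K$, the barrier $s/T$ persists for all estimators that depend only on the likelihood function, already for an Ornstein–Uhlenbeck process.

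## 1 Introduction

Diffusion processes are a standard model for systems with many interacting components. Often the first statistical task is to decide which of many candidate terms are present in the drift. For linear regression with exogenous design this task is well understood. With $n$ observations and a well-conditioned design, coefficients of order $\sqrt{\log p/n}$ can be selected, and the sparsity may be almost proportional to $n$ [23, 24].

In this article we ask whether the same is true for the $d$-dimensional diffusion
$$dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j, \tag{1.1}$$
observed continuously on $[0,T]$. The functions $\phi_j$ are known, and $\theta_0\in\mathbb R^p$ has at most $s$ non-zero coordinates.

Error bounds for the Lasso in such models are given in [1, 5, 8], and lower bounds for learning interaction networks in [2]. The adaptive Lasso [25] was studied for diffusions in [6, 10]. Marushkevych, Pina and Podolskij [16] proved its oracle property for (1.1) with growing $d$, $p$ and $s$, under a sub-Gaussian bound on the empirical Fisher information. When the constants of the model are of order one, their sign consistency theorem requires $s^2\log p=o(T)$ and coefficients much larger than $\sqrt{s\log p/T}$. Their normality theorem requires $s^2\log s=o(\sqrt T)$.

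The difference from regression is feedback: today's noise drives tomorrow's design. Feedback is known to bias least squares when there are many regressors. Mikusheva and Sølvsten [17] quantify this bias and remove it for linear feedback of finite order; see also [3, Appendix C]. For adaptive designs on which no stability is imposed, the error in a single coordinate must grow with the dimension [11, 14, 15]. On the other hand, a stable Gram matrix restores classical inference in fixed dimension [12], and in growing dimension when a second-order remainder is negligible [21]. A quadratic sample-size barrier of a different origin, caused by choosing the instance after the design, appears in [4]. To our knowledge, no earlier lower bound shows that feedback has a polynomial cost for *all* estimators when the Gram matrix converges to the identity in operator norm.

Our main contribution, Theorem 2.1, is such a bound under the hypotheses that [16] places on the process. No estimator can reliably select coefficients of size $c\sqrt{\mathcal K}s/T$, where $\mathcal K$ is the concentration constant at the horizon $T$. Theorem 2.3 gives a matching upper bound, and Corollary 2.4 states the resulting minimax threshold. Remark 2.6 explains the scope of the lower bound. Theorem 2.7 treats likelihood-based estimators under the stronger hypothesis of concentration at every horizon.

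A Gaussian prior cannot prove Theorem 2.1 from the likelihood of the increments, since its posterior variances would be $O(1/T)$. Instead, we compare a flat prior on the nuisance coefficients with a prior carried by a random codebook of critical density. When the leading codeword and the flat prior explain the data equally well, the design stops observing the direction that separates them. This leaves an ambiguity of size $\sqrt{s/T}$ in a random direction. The design then mixes that direction into the coefficient of interest with weight $\sqrt{\mathcal Ks/T}$. The concentration hypothesis allows this because the direction is random.

The critical density is Poltyrev's [18], and stopping at a likelihood threshold is borrowed from feedback coding [19]. Elder [9] used error-correcting codes to concentrate posterior uncertainty in one direction in adaptive data analysis.

The paper is organised as follows. Sections 1.1 and 1.2 fix the notation and assumptions, and Section 2 contains the main results. Section 3 constructs the hard examples. Section 4 shows how to realise a sequential design as a stationary diffusion. Section 5 proves the auxiliary lemmas.

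### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $A^\star$ for the transpose. The subvector and principal submatrix indexed by $J$ are $x_J$ and $A^{JJ}$. We set $\mathcal S=\operatorname{supp}(\theta_0)$, and $\theta=_s\theta'$ means that the two vectors have the same signs. The letters $c,C$, with or without indices, denote positive universal constants unless stated otherwise.

### 1.2 Model and assumptions

An *alphabet* is a dimension $d$ together with Lipschitz maps $\phi_0,\dots,\phi_p:\mathbb R^d\to\mathbb R^d$. Put $\Phi=(\phi_1,\dots,\phi_p)$ and
$$C_T=\frac1T\int_0^T\Phi(X_t)^\star\Phi(X_t)\,dt,\qquad C_\infty=\mathbb E[C_T],\qquad \epsilon_T=\frac1T\int_0^T\Phi(X_t)^\star dW_t .$$
The scaled negative log-likelihood and its gradient are
$$L_T(\theta)=\frac1T\int_0^Tb_\theta(X_t)^\star dX_t+\frac1{2T}\int_0^T\|b_\theta(X_t)\|^2dt,\qquad \nabla L_T(\theta)=C_T(\theta-\theta_0)+\epsilon_T .$$

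**Assumption $(\mathcal A_1)$.** There is $M>0$ with $\langle b_{\theta_0}(x),x\rangle\ge M\|x\|^2$ for all $x$.

Under $(\mathcal A_1)$, equation (1.1) has a unique invariant law, and all its moments are finite.

**Assumption $(\mathcal A_2)$.** $X_0$ has the invariant law.

**Assumption $(\mathcal A_3')$.** The smallest eigenvalue of $C_\infty$ is at least $1/2$, and $\max_jC^{jj}_\infty\le2$.

**Assumption $(\mathcal C)$.** For all unit vectors $v\in\mathbb R^p$ and all $\mu\in\mathbb R$,
$$\mathbb E\exp\big(\mu\,v^\star(C_T-C_\infty)v\big)\le\exp(\mathcal K\mu^2/T).$$

Assumptions $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C)$ are those of [16]. As there, the model and its constants may depend on $T$. We impose $(\mathcal C)$ at the observation horizon, which is how the proofs of [16] use it. Assumption $(\mathcal A_3')$ is a normalised form of the setting of [16, Section 3.1]. It implies their Assumption $(\mathcal A_3)$, so our lower bounds apply under that assumption too.

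Fix $1\le s\le p$, $T\ge1$ and $\mathcal K>0$. Let $\mathcal P(\beta)$ be the set of pairs (alphabet, $\theta_0$) that satisfy the four assumptions, with $|\mathcal S|\le s$ and $|\theta_0^j|\ge\beta$ for $j\in\mathcal S$. An *estimator* is any measurable function of $(X_t)_{t\le T}$. It may depend on the alphabet and on $s,p,T,\mathcal K,\beta$. Finally, set
$$\beta_T=\sqrt{\frac{\log p}T}+\frac{\sqrt{\mathcal K}\,s}T .$$

## 2 Main results

We begin with the lower bound.

**Theorem 2.1.** *There are universal constants $c_0,c,C_0>0$ with the following property. Let $k\ge1$ be an integer, assume that $\mathcal Ks\le T$ and $\mathcal Ks^2\ge C_0k^2T$, and put $\beta=c\sqrt{\mathcal K}s/(kT)$.*

*(a) There are one alphabet and a finite set $\Gamma\subset\mathbb R^p$ such that each $\theta_0\in\Gamma$ gives an element of $\mathcal P(\beta)$, with $M=1/4$ and $\|C_\infty-I\|_{\rm op}\le\sqrt{\mathcal K/T}$, and every estimator satisfies*
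$$\min_{\theta_0\in\Gamma}\mathbb P\big(\operatorname{supp}(\widehat\theta)=\mathcal S\big)\le(1-c_0)^k .$$

*(b) The same holds for $\mathbb P(\widehat\theta=_s\theta_0)$, with a set $\Gamma$ whose elements all have support $\{1,\dots,s\}$ and whose signs differ only in $k$ fixed coordinates.*

*Proof.* We use the terminology of Section 3.1 and the constant $C_*\ge4$ of Proposition 4.1. Set
$$m=\lfloor s/k\rfloor-1,\qquad\kappa=\frac{\mathcal K}{C_*T},\qquad\delta^2=2^{-14}\kappa m,\qquad\Delta=\delta\sqrt m/2 .$$
The hypotheses give $s\ge C_0k^2$. For $C_0$ large we therefore have $m\ge s/(2k)$, $m\ge m_0$ and $m^{-1/2}\le\delta\le1$.

Run $k$ independent copies of the design of Proposition 3.1 on consecutive blocks of $m+1$ coordinates, with the product prior. Take $b=0$ for (a) and $b=-\Delta/2$ for (b). Observe the remaining coordinates directly during $[0,1]$. Fix them at $\Delta$ up to index $s$ and at $0$ beyond.

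The matrix $G$ is block diagonal and $x\mapsto e^{x^2/\kappa}$ is convex, so all points of the product prior are $\kappa$-regular. The likelihood factorises into independent factors. Hence the $k$ binary coordinates can all be guessed with probability at most $(1-1/2000)^k$.

Proposition 4.1 turns this design into an alphabet with $M=1/4$ and success probability at most $(1-1/3000)^k$. Assumption $(\mathcal C)$ holds with constant $C_*\kappa T=\mathcal K$. Moreover, $\|C_\infty-I\|_{\rm op}\le2\sqrt\kappa\le\sqrt{\mathcal K/T}\le1/2$, which gives $(\mathcal A_3')$. Every non-zero coefficient has modulus at least
$$\frac{\Delta}{2\sqrt T}\ge2^{-10}C_*^{-1/2}\,\frac{\sqrt{\mathcal K}s}{kT}.\qquad\square$$

**Remark 2.2.** Let $\mathcal Ks\le T$ and $\mathcal Ks^2/T\to\infty$. Letting $k\to\infty$ slowly shows that, for signals of size $o(\sqrt{\mathcal K}s/T)$, the worst-case probability of recovery tends to zero. Part (b) with $k=1$ shows that every estimator of one fixed coordinate errs by at least $c\sqrt{\mathcal K}s/T$, with probability at least $c_0$, for some $\theta_0\in\Gamma$. Thus no estimator is uniformly $\sqrt T$-consistent, even if it is given the support. $\square$

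For the upper bound we iterate the adaptive Lasso with zero-one weights, using each estimate as the next pre-estimator. This is the multi-stage scheme of Zhang [24], and the contraction argument below follows his. Put $\widehat\theta_{(0)}=0$ and
$$J_l=\{j:|\widehat\theta^j_{(l)}|>16\lambda\},\qquad\widehat\theta_{(l+1)}\in\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\Big\{L_T(\theta)+\lambda\sum_{j\notin J_l}|\theta^j|\Big\}. \tag{2.1}$$
Let $\widehat\theta$ be iterate number $\lfloor\log_4s\rfloor+2$, or $0$ if a minimiser fails to exist. Let $\theta^\circ$ be the oracle estimator, which minimises $L_T$ over vectors supported on $\mathcal S$. Write $\Sigma=C_\infty^{\mathcal{SS}}$.

**Theorem 2.3.** *There are universal constants $c_1,C_1>0$ with the following property. If $p\ge3$, $\mathcal Ks\log p\le c_1T$ and $\lambda=C_1\beta_T$, then every element of $\mathcal P(33\lambda)$ satisfies*
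$$\mathbb P\big(\widehat\theta=\theta^\circ,\ \widehat\theta=_s\theta_0\big)\ge1-1/p .$$
*Along any sequence of such models with $p\to\infty$ and $\mathcal Ks^2/T\to0$, and for any non-zero vectors $\alpha\in\mathbb R^{\mathcal S}$,*
$$\sqrt T\,(\alpha^\star\Sigma^{-1}\alpha)^{-1/2}\,\alpha^\star(\widehat\theta-\theta_0)_{\mathcal S}\to_D\mathcal N(0,1).$$

*Proof.* Work on the event of Lemma 5.1. There $g=\nabla L_T(\theta^\circ)$ vanishes on $\mathcal S$ and $\|g\|_\infty\le\lambda/2$. Also $\theta^\circ=_s\theta_0$, and $|\theta^{\circ j}|>32\lambda$ on $\mathcal S$.

Suppose that $n_l=|\mathcal S\triangle J_l|\le s$, which is true for $l=0$. If the objective in (2.1) is no larger at $\theta^\circ+x$ than at $\theta^\circ$, then
$$0\le\tfrac12x^\star C_Tx\le\lambda\|x_{\mathcal S\triangle J_l}\|_1-\tfrac\lambda2\|x_{(\mathcal S\cup J_l)^c}\|_1 .$$
Hence $\|x\|_1\le(\sqrt2+2)\sqrt s\|x\|$, and Lemma 5.1(b) gives $\|x\|\le8\lambda\sqrt{n_l}$. In particular, a minimiser exists.

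For $x=\widehat\theta_{(l+1)}-\theta^\circ$, each $j\in\mathcal S\triangle J_{l+1}$ has $|x^j|\ge16\lambda$. Thus $n_{l+1}\le n_l/4$. For $l>\log_4s$ we obtain $n_l=0$ and $\widehat\theta_{(l+1)}=\theta^\circ$.

For the second claim, put $h=\theta^\circ-\theta_0$, $D=C_T-C_\infty$ and $v=\Sigma^{-1}\alpha$, extended by zeros. Scale $\alpha$ so that $v^\star C_\infty v=1$, which gives $\|v\|\le\sqrt2$. From $v^\star g=0$ we get
$$\sqrt T\alpha^\star h_{\mathcal S}=-\sqrt Tv^\star\epsilon_T-\sqrt Tv^\star Dh .$$
By Lemma 5.1, the last term is $O_{\mathbb P}(\sqrt{\mathcal K}s/\sqrt T)$. The first term on the right is the terminal value of a continuous martingale with quadratic variation $v^\star C_Tv\to_{\mathbb P}1$. The martingale central limit theorem completes the proof. $\square$

The two theorems determine the minimax threshold. Let
$$\mathcal R(\beta)=\inf_{\widehat\theta}\sup_{\mathcal P(\beta)}\mathbb P\big(\operatorname{supp}(\widehat\theta)\ne\mathcal S\big).$$

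**Corollary 2.4.** *There are universal constants $c,C>0$ such that, for $p\ge3$:*

*(i) if $\mathcal Ks\log p\le cT$, then $\mathcal R(C\beta_T)\le1/p$ and $\mathcal R(c\beta_T)\ge c$;*

*(ii) if $s\ge C$ and $\mathcal Ks\ge CT$, then $\mathcal R(\beta)\ge1/2$ for every $\beta>0$.*

*Proof.* (i) The upper bound is Theorem 2.3. If $\mathcal Ks^2\ge C_0T\log p$, the lower bound is Theorem 2.1 with $k=1$.

Otherwise $\beta_T\le C\sqrt{\log p/T}$. Take the design $A_t=\mathbf 1_{\{t\le1\}}I$, for which every point is $\kappa$-regular for every $\kappa$. The $\chi^2$-divergence of the uniform mixture over $\vartheta=\sqrt{\log p}\,e_j$ from $\vartheta=0$ is $(p-1)/p$. With equal prior weights, these two cases are therefore distinguished with probability at most $3/4$. Now apply Proposition 4.1 with $\kappa$ small.

(ii) Take $A_t=0$ on $[0,1]$ and $A_t=I-ww^\star$ on $(1,2]$, where $w$ is the normalised projection of $\xi_1$ on the first $s$ coordinates. Since $w$ is uniform on a sphere, (5.2) shows that every point is $(4/s)$-regular.

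Let $\vartheta^1$ be uniform on $\{0,\sqrt T\beta\}$, let $(\vartheta^2,\dots,\vartheta^s)$ be uniform on $[R,2R]^{s-1}$, and let the other coordinates vanish. Given $w$, the likelihood is invariant under $\vartheta\mapsto\vartheta+\sqrt T\beta\,w/w^1$. As $R\to\infty$, this shift moves a vanishing fraction of the cube outside itself. So the best probability of guessing $\vartheta^1$ tends to $1/2$. Discretise the prior and apply Proposition 4.1. $\square$

**Remark 2.5.** For $\mathcal K$ of order one and under $(\mathcal A_3')$, the comparison with [16, Theorems 2.5 and 2.6] is as follows.

| | Required in [16] | Sufficient here | Necessary for any estimator |
|---|---|---|---|
| Minimal signal | $\gg\sqrt{s\log p/T}$ | $\ge C\beta_T$ | $\ge c\beta_T$ |
| Sparsity for selection | $s^2\log p=o(T)$ | $s\log p\le cT$ | $s=O(T)$ |
| Sparsity for $\sqrt T$-normality | $s^2\log s=o(\sqrt T)$ | $s=o(\sqrt T)$ | $s=O(\sqrt T)$ |

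In particular, within the range $s\log p\le cT$, the regression threshold $\sqrt{\log p/T}$ is valid exactly when $s=O(\sqrt{T\log p})$. We do not close the factor $\log p$ in the second row. $\square$

**Remark 2.6.** The examples of Theorem 2.1 are worst-case constructions. We do not control their dimension $d$, their Lipschitz constants or their largest coefficient. No bound on these quantities is assumed in [16, Theorems 2.5 and 2.6].

It is also essential that $(\mathcal C)$ is imposed only at the horizon $T$. To see this, suppose that it holds at $T/2$ as well. Let $p=s=|\mathcal S|$, $\mathcal Ks/T\to0$ and $\|C_\infty-I\|_{\rm op}=O(\sqrt{\mathcal Ks/T})$. Index by $(1)$ and $(2)$ the quantities computed on the two halves of the trajectory. In the spirit of [7], consider
$$\theta^\circ-\nabla L_{(1)}(\theta^\circ)-(I-C_{(1)})\nabla L_{(2)}(\theta^\circ).$$
Its error equals
$$(I-C_{(1)})(I-C_{(2)})(\theta^\circ-\theta_0)-\epsilon_{(1)}-(I-C_{(1)})\epsilon_{(2)}.$$
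The last two terms are stochastic integrals, so each coordinate of the error is $O_{\mathbb P}(\mathcal K(s/T)^{3/2}+T^{-1/2})$. This is below the barrier when $\mathcal Ks^2/T\to\infty$. $\square$

The estimator in Remark 2.6 uses the time order of the data. Our last result shows that penalised likelihood methods cannot benefit from the stronger hypothesis.

**Definition 1.** An estimator is *likelihood-based* if it is a measurable function of $\theta\mapsto L_T(\theta)-L_T(0)$, with the same function used for all alphabets.

This covers the Lasso, the estimator (2.1), concave penalties and best subset selection. It covers the adaptive Lasso whenever its pre-estimator and tuning are likelihood-based. It does not cover tuning by splitting the trajectory. The next theorem is in the spirit of Robins and Ritov [20].

**Theorem 2.7.** *Fix $\mathcal K>0$. Let $T\to\infty$, $d=p=s\le T/2$ and $s/\sqrt T\to\infty$. There are a constant $c_{\mathcal K}>0$ and subfamilies $\mathcal P'\subset\mathcal P(c_{\mathcal K}s/T)$ with the following properties. In $\mathcal P'$, the process $X$ is an Ornstein–Uhlenbeck process with $M=1/(s-1)$, and $(\mathcal C)$ holds at every horizon. Every sequence of likelihood-based estimators satisfies*
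$$\liminf_{T\to\infty}\ \sup_{\mathcal P'}\mathbb P(\widehat\theta\ne_s\theta_0)\ge1/18 .$$

*Proof.* Take $b$, $\Phi$, $E$ and $\beta$ from Proposition 3.2, with $m=s-1$ and $\gamma=\min(1/3,\sqrt{\mathcal K/8})$. For $\varsigma=\pm1$, $R\ge1$ and
$$\theta_0\in\Theta_R=\{\beta/2\le|\theta^0|\le5\beta\}\times[R,2R]^m,$$
use the matrix $\varsigma\Phi$ and $\phi_0=b-\varsigma\Phi\theta_0$. These pairs form $\mathcal P'$. The process and $C_T$ do not depend on $(\varsigma,\theta_0)$, and the maximum likelihood estimator is $z=\theta_0+\varsigma E$. A likelihood-based estimator is a function of $(C_T,z)$.

Fix a trajectory with $E^0\in[\beta,4\beta]$. Consider any $z$ with $|z^0|\le\beta/2$ such that $z\pm E\in\Theta_R$. The set of these $z$ has volume $(1-o(1))\beta R^m$ as $R\to\infty$. The two models $(+1,z-E)$ and $(-1,z+E)$ produce the same $(C_T,z)$, while their coefficients $\theta_0^0$ have opposite signs. So the estimator fails for at least one of them.

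The volume of $\{\pm1\}\times\Theta_R$ is $18\beta R^m$. By Fubini's theorem and Fatou's lemma, the supremum of the error probability is at least $\mathbb P(E^0\in[\beta,4\beta])/18$, which tends to $1/18$. $\square$

## 3 Examples of hard models

### 3.1 A sequential design with an almost deterministic Gram matrix

Let $\xi$ be the canonical process on $C([0,2],\mathbb R^q)$, and let $\mathbb Q$ be the Wiener measure. A *design* is a bounded progressively measurable process $A$ of $q\times p$ matrices. Put
$$G=\int_0^2A_t^\star A_t\,dt,\qquad U=\int_0^2A_t^\star d\xi_t,\qquad\mathcal L_\vartheta=\exp\big(\vartheta^\star U-\tfrac12\vartheta^\star G\vartheta\big).$$
Under $\mathbb Q_\vartheta=\mathcal L_\vartheta\cdot\mathbb Q$ we have $d\xi_t=A_t\vartheta\,dt+dB_t$, where $B$ is a Brownian motion. The map $\vartheta\mapsto\mathcal L_\vartheta$ is continuous into $L^1(\mathbb Q)$. A prior with bounded support can therefore be replaced by a finite one at an arbitrarily small cost.

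We call $\vartheta$ *$\kappa$-regular* if
$$\sup_{\|v\|=1}\mathbb E_{\mathbb Q_\vartheta}\exp\big((v^\star(G-I)v)^2/\kappa\big)\le9 .$$
For a finite prior $\pi$ and a label $\ell(\vartheta)$, the largest average probability of guessing the label is
$$\operatorname{Suc}(\pi,\ell)=\mathbb E_{\mathbb Q}\max_y\sum_{\ell(\vartheta)=y}\pi(\vartheta)\mathcal L_\vartheta .$$

**Proposition 3.1.** *There is a universal $m_0$ such that the following holds. Let $m\ge m_0$, $m^{-1/2}\le\delta\le1$, $\Delta=\delta\sqrt m/2$ and $b\in\mathbb R$. There are a design for $\vartheta=(\vartheta^0,\vartheta')\in\mathbb R\times\mathbb R^m$ with $\|G-I\|_{\rm op}\le4\delta$, and a finite prior $\pi$ on $(2^{14}\delta^2/m)$-regular points of $\{b,b+\Delta\}\times[\Delta,\infty)^m$, such that*
$$\operatorname{Suc}(\pi,\vartheta^0)\le1-1/2000 .$$

*Proof.* **The design.** Set
$$t_0=1-m^{-1/2},\qquad\rho=(2\pi e)^{-m/2},\qquad r_t^2=m(1+\log t)/t\quad(t_0\le t\le1).$$
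Then $m/4\le r_t^2\le m$. If $\varphi_t$ denotes the density of $\mathcal N(0,I_m/t)$, then
$$\varphi_t(x)=\rho\iff\|x\|=r_t. \tag{3.1}$$

Fix a locally finite codebook $\Psi\subset\mathbb R^m$. Write $\xi=(\xi^0,\xi')\in\mathbb R\times\mathbb R^m$ and $\bar\xi_t=\xi'_t/t$. Let $\sigma$ be the first $t\in[t_0,1]$ at which $\|x-\bar\xi_t\|=r_t$ for some $x\in\Psi$. Let $x^*$ be the lexicographically first such codeword, and put
$$u=x^*-\bar\xi_\sigma,\qquad\hat u=u/\|u\|,\qquad a=\Delta u/\|u\|^2 .$$
If there is no such time, set $\sigma=1$ and $\hat u=a=0$. With $\Pi=I-\hat u\hat u^\star$, define
$$A_t\vartheta=\begin{cases}(0,\vartheta'),&0\le t\le\sigma,\\(0,\Pi\vartheta'),&\sigma<t\le1,\\(\vartheta^0-\langle a,\vartheta'\rangle,0),&1<t\le2.\end{cases}$$
For a unit vector $v=(v^0,v')$,
$$v^\star Gv=\|v'\|^2-(1-\sigma)\langle\hat u,v'\rangle^2+(v^0-\langle a,v'\rangle)^2 .$$
Since $1-\sigma\le\delta$ and $\|a\|\le\delta\le1$, it follows that
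$$|v^\star(G-I)v|\le4\delta\,|\langle\hat u,v'\rangle|. \tag{3.2}$$

**The two priors.** Let $\Psi$ be a Poisson process of intensity $\rho$, and let $Q=[R,2R]^m$ with $R\ge\Delta$. Let $\pi_0$ be the uniform law on $\{b\}\times Q$. Let $\pi_1$ give mass $(\rho|Q|)^{-1}$ to $(b+\Delta,x)$ for each $x\in\Psi\cap Q$. Both measures have expected total mass one. Their overlap is
$$O=\mathbb E_{\mathbb Q}\min\Big(\int\mathcal L\,d\pi_0,\int\mathcal L\,d\pi_1\Big).$$
On $\{x^*=x\}$, keep only the term of $\pi_1$ at $x$. This gives
$$O\ge\frac1{\rho|Q|}\sum_{x\in\Psi\cap Q}\mathbb E_{\mathbb Q_{(b+\Delta,x)}}\big[\mathbf 1_{\{x^*=x\}}\min(1,F_x(Q))\big],\qquad F_x(Q)=\rho\int_Q\frac{\mathcal L_{(b,y)}}{\mathcal L_{(b+\Delta,x)}}\,dy .$$
We use the Mecke formula [13, Theorem 4.1], which states that $\mathbb E\sum_{x\in\Psi}f(x,\Psi)=\rho\int\mathbb Ef(x,\Psi\cup\{x\})\,dx$ for $f\ge0$. The construction is translation invariant. As $R\to\infty$, all but a vanishing fraction of $Q$ lies arbitrarily far from its boundary. Monotone convergence therefore gives
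$$\liminf_{R\to\infty}\mathbb E\,O\ge\mathbb E\big[\mathbf 1_{\{x^*=0\}}\min(1,F_0(\mathbb R^m))\big]. \tag{3.3}$$
On the right, the codebook is $\Psi\cup\{0\}$ and the parameter is $(b+\Delta,0)$.

**The true codeword is selected with probability bounded below.** Let $\tau(x)$ and $\mathfrak q$ be as in Section 5.2, for the Brownian motion $B'$. Up to time $\sigma$ we have $\bar\xi_t=B'_t/t$. Hence $x^*=0$ whenever $\tau(0)\le1$ and no point of $\Psi$ has $\tau\le1$.

Let $\mathcal V$ be the volume of $\{x:\tau(x)\le1\}$. By Lemma 5.2, $\mathbb E[\rho\mathcal V]=\mathfrak q\ge1/4$. Markov's inequality yields
$$\mathbb P(x^*=0)\ge\mathbb E\big[\mathbf 1_{\{\tau(0)\le1\}}e^{-\rho\mathcal V}\big]\ge e^{-2}\big(\mathfrak q-\mathbb P(\rho\mathcal V>2)\big)\ge e^{-2}/8 .$$

**Later observations do not separate the priors.** On $\{x^*=0\}$, write $y=\bar\xi_\sigma+h=h-u$. We compute $\mathcal L_{(b,y)}/\mathcal L_{(b+\Delta,0)}$ over the three time intervals.

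- The interval $[0,\sigma]$ contributes the factor $\varphi_\sigma(h)/\varphi_\sigma(u)=\varphi_\sigma(h)/\rho$, by (3.1).
- On $(\sigma,1]$ the drifts differ by $\Pi(h-u)=\Pi h$.
- On $(1,2]$ they differ by $-\Delta-\langle a,h-u\rangle=-\langle a,h\rangle$.

Put $\zeta=\Pi(B'_1-B'_\sigma)$ and $\zeta^0=B^0_2-B^0_1$. Integrating separately along $u$ and its orthogonal complement, we find
$$\begin{aligned}F_0(\mathbb R^m)&=\int\varphi_\sigma(h)\exp\Big(\langle h,\zeta\rangle-\tfrac{1-\sigma}2\|\Pi h\|^2-\langle a,h\rangle\zeta^0-\tfrac12\langle a,h\rangle^2\Big)dh\\&\ge\sigma^{(m-1)/2}e^{\|\zeta\|^2/2}\big(1+\|a\|^2/\sigma\big)^{-1/2}.\end{aligned}$$
Given the past at $\sigma$, the variable $\|\zeta\|^2$ has law $(1-\sigma)\chi^2_{m-1}$. It is at least $(1-\sigma)(m-1)$ with probability at least $1/3$. We also have $\log\sigma+1-\sigma\ge-(1-\sigma)^2\ge-1/m$ and $\|a\|^2/\sigma\le2$. On that event, therefore, $F_0(\mathbb R^m)\ge(3e)^{-1/2}>1/3$. The right side of (3.3) is thus at least $e^{-2}/72>0.0018$.

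**Conclusion.** Delete from $\pi_0$ and $\pi_1$ the points that are not regular. By Lemma 5.3 and the Mecke formula, the expected deleted mass is at most $2\varepsilon_m$, and $O$ decreases by at most the deleted mass. For $m$ and then $R$ large, $\mathbb E\,O>1/1000$, while the expected total mass of $\pi_0+\pi_1$ is at most $2$.

Hence some codebook has $O>(|\pi_0|+|\pi_1|)/2000$. Fix this codebook and normalise $\pi_0+\pi_1$. The Bayes error for $\vartheta^0$ then exceeds $1/2000$. A sufficiently fine discretisation of $\pi_0$ on regular points preserves this inequality. $\square$

### 3.2 An Ornstein–Uhlenbeck model

For $x=(x^0,y)\in\mathbb R\times\mathbb R^m$ and a fixed $\gamma\in(0,1/3]$, let
$$b(x)=(x^0,y/m),\qquad u(y)=\frac\gamma{\sqrt m}\sin\Big(\frac y{\sqrt m}\Big),\qquad\Phi(x)=\begin{pmatrix}1&u(y)^\star\\0&I_m\end{pmatrix},$$
where the sine acts coordinatewise. Let $X=(X^0,Y)$ be the stationary solution of $dX=-b(X)dt+dW$, with $W=(W^0,W')$.

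**Proposition 3.2.** *Assumption $(\mathcal A_3')$ holds, and $(\mathcal C)$ holds at every horizon with $\mathcal K=8\gamma^2$. Put $E=-C_T^{-1}\epsilon_T$ and $\beta=\gamma m/(4T)$. If $m\le T/2$ and $m/\sqrt T\to\infty$, then $\mathbb P(\beta\le E^0\le4\beta)\to1$.*

*Proof.* Since $\mathbb Eu(Y_0)=0$ and $\|u\|\le\gamma$, the eigenvalues of $C_\infty$ lie in $[1,1+\gamma^2]$.

We have $Y_t=\int_{-\infty}^te^{-(t-r)/m}dW'_r$. By Young's convolution inequality, $t^{-1}\int_0^tf(Y_r)dr$ is a Lipschitz functional of the white noise, with constant $m\|f\|_{\rm Lip}/\sqrt t$. By Gaussian concentration it is sub-Gaussian with variance proxy $m^2\|f\|^2_{\rm Lip}/t$. For unit $v$, the function $\|\Phi v\|^2$ is $(4\gamma/m)$-Lipschitz, which gives $(\mathcal C)$. Likewise, each coordinate of $\bar u=T^{-1}\int_0^Tu(Y_t)dt$ has variance proxy $\gamma^2/T$.

Put $w=W'_T/T$ and $\Xi=T^{-1}\int_0^Tuu^\star dt-\bar u\bar u^\star$, so that $0\preceq\Xi\preceq\gamma^2I$. Solving $C_TE=-\epsilon_T$ gives
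$$E^0=-W^0_T/T+\bar u^\star(I+\Xi)^{-1}(w+\eta),\qquad\eta=\frac1T\int_0^Tu\,dW^0-\bar u\,W^0_T/T .$$
Given $Y$, we have $\eta\sim\mathcal N(0,\Xi/T)$. Hence
$$|E^0-\langle\bar u,w\rangle|\le\gamma^2\|\bar u\|\|w\|+O_{\mathbb P}(T^{-1/2}).$$
The pairs $(\bar u^j,w^j)$ are i.i.d. Gaussian integration by parts gives
$$\mathbb E[\bar u^jw^j]=\frac{\gamma e^{-1/4}}{T^2}\int_0^T(1-e^{-t/m})\,dt\in\Big[0.38\,\frac\gamma T,\ 0.78\,\frac\gamma T\Big].$$
By Chebyshev's inequality, $\langle\bar u,w\rangle$ equals its mean up to $o_{\mathbb P}(m/T)$, and $\|\bar u\|\|w\|\le(1+o_{\mathbb P}(1))\gamma m/T$. Since $\gamma^2\le1/9$, the claim follows. $\square$

## 4 From sequential designs to stationary diffusions

The design of Proposition 3.1 has a starting time and a memory, whereas (1.1) is Markov, time-homogeneous and stationary. Moreover, the law of $X_0$ depends on the parameter. The next result removes these differences.

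**Proposition 4.1.** *Let $A$ be a design, $\pi$ a finite prior on $\kappa$-regular points, $\ell$ a label, $T\ge1$ and $\varepsilon>0$. There is an alphabet with the following properties, where $\theta_0=\vartheta/\sqrt T$ and $X$ is stationary.*

*(a) For each $\vartheta\in\operatorname{supp}\pi$, Assumption $(\mathcal A_1)$ holds with $M=1/4$, $\|C_\infty-I\|_{\rm op}\le2\sqrt\kappa$, and $(\mathcal C)$ holds with $\mathcal K=C_*\kappa T$. Here $C_*\ge4$ is universal.*

*(b) No function of $(X_t)_{t\le T}$ equals $\ell(\vartheta)$ with $\pi$-average probability above $\operatorname{Suc}(\pi,\ell)+\varepsilon$.*

*Proof.* For the last two claims in (a), it suffices to show that
$$\sup_{\|v\|=1}\mathbb E\exp\big((v^\star(C_T-I)v)^2/\kappa\big)\le10. \tag{4.1}$$
Indeed, Jensen's inequality then bounds $C_\infty-I$. The standard equivalences for sub-Gaussian variables give $(\mathcal C)$ [22, Proposition 2.5.2 and Lemma 2.6.8].

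We use the following observation twice. Suppose that $(G_\nu,U_\nu)$ converges in law to $(G,U)$ under the reference measures, and that the associated likelihood ratios $\mathcal L_{\nu,\vartheta}$ have mean one. Since $\mathbb E_{\mathbb Q}\mathcal L_\vartheta=1$, these ratios are uniformly integrable. Consequently $\operatorname{Suc}$ converges. So does $\mathbb E[f(v,G_\nu)\mathcal L_{\nu,\vartheta}]$ for bounded continuous $f$, uniformly in unit vectors $v$.

**Step 1: finitely many rounds.** The process $A$ is a limit in $L^2(dt\otimes\mathbb Q)$ of uniformly bounded step processes on regular grids, whose value on each cell is a Lipschitz function of the increments of $\xi$ over earlier cells. The corresponding pairs $(G,U)$ converge in probability. At the cost of replacing $9$ by $9.5$ and adding $\varepsilon/2$ to $\operatorname{Suc}$, we may thus assume that
$$G=\sum_{i=1}^nA_i^\star A_i,\qquad U=\sum_{i=1}^nA_i^\star y_i .$$
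Here the $y_i$ are i.i.d. $\mathcal N(0,I_q)$ under $\mathbb Q$, and $A_i=A_i(y_1,\dots,y_{i-1})$ is bounded and Lipschitz.

**Step 2: the alphabet.** Let $\Lambda$ and $N\in\mathbb N$ be large. Choose a Lipschitz function $g=g^\Lambda$ with values in $[0,2]$, supported in $[-\sqrt\Lambda,0]$, such that $\int g^2=1$ and $g\to\sqrt2e^t\mathbf 1_{\{t\le0\}}$ in $L^2$ as $\Lambda\to\infty$. Put
$$t_i=\sum_{j=1}^i\Lambda^{1/2-j},\qquad g_i(t)=\Lambda^{i/2}g\big(\Lambda^i(t-t_i)\big).$$
Then $g_i$ is supported in $[t_{i-1},t_i]$, and $t_n\le n\Lambda^{-1/2}<T$. Extend each $g_i$ periodically with period $T$.

The state consists of registers $Y^1,\dots,Y^n\in\mathbb R^q$, a clock $V\in\mathbb R^2$ and an auxiliary vector $Z\in\mathbb R^N$. Let $\chi(V,Z)\in[0,1]$ be Lipschitz. We require $\chi=0$ if $\|V\|\le1$ or $\|Z\|\le\sqrt N/4$, and $\chi=1$ if $\|V\|\ge2$ and $\|Z\|\ge\sqrt N/2$. Put
$$\gamma_i=\chi(V,Z)\,g_i\big(T\arg(V)/2\pi\big),\qquad\bar Y^i=\sqrt{2\Lambda^i}\,Y^i .$$
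With $\mathsf J$ the rotation by a right angle, consider
$$\begin{aligned}dZ&=-Z\,dt+dW^Z,\\dV&=\tfrac{2\pi}T\mathsf JV\,dt-(1-\|Z\|/\|V\|)_+V\,dt+dW^V,\\dY^i&=-\Lambda^iY^i\,dt+\sqrt T\,\gamma_i\,A_i(\bar Y^1,\dots,\bar Y^{i-1})\,\theta\,dt+dW^i.\end{aligned}\tag{4.2}$$
This is of the form (1.1), with a Lipschitz alphabet and bounded $\Phi$. Indeed, the confining term for $V$ is the difference between $V$ and its projection on the disc of radius $\|Z\|$.

Let $H$ bound $\|\Phi(x)\theta\|$ over all $x$ and the finitely many parameters under consideration. We can take $H=O(\Lambda^{n/2})$, independently of $N$. Then
$$\begin{aligned}\langle b_\theta(x),x\rangle&\ge\|Y\|^2-H\|Y\|\mathbf 1_{\{\|Z\|^2\ge N/16\}}+\|V\|^2-\|V\|\|Z\|+\|Z\|^2\\&\ge\tfrac14\|x\|^2+\tfrac5{12}\|Z\|^2-\tfrac13H^2\mathbf 1_{\{\|Z\|^2\ge N/16\}}.\end{aligned}$$
So $(\mathcal A_1)$ holds with $M=1/4$ once $N\ge13H^2$. This includes $\theta=0$. Let $\mu_\theta$ be the invariant law, and extend the stationary solution to negative times.

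Below we first let $N\to\infty$ and then $\Lambda\to\infty$. By Lemma 5.4,
$$\sup_{-1\le t\le T}|\gamma_i(V_t,Z_t)-g_i(t+\omega)|\to_{\mathbb P}0\qquad(N\to\infty), \tag{4.3}$$
where $\omega=T\arg(V_0)/2\pi$ is uniform on $[0,T)$.

**Step 3: the initial value is uninformative.** The law of $(V,Z)$ does not depend on $\theta$. Put $h=\Lambda^{-1/2}$, and let $\mathcal E$ be the event that all $\gamma_i$ vanish on $[-h,0]$. Lemma 5.4 gives $\limsup_N\mathbb P(\mathcal E^c)\le(h+t_n)/T$.

Condition on $Y_{-h}$ and on the path of $(V,Z)$ over $[-h,0]$. On $\mathcal E$, the vector $Y_0$ is Gaussian. Its covariance does not depend on $\theta$ and is at least $\Lambda^{-n}I/4$. Its mean has norm at most $e^{-\sqrt\Lambda}\|Y_{-h}\|$. By variation of constants, $\mathbb E\|Y_{-h}\|\le\sqrt{nq}+H$. Comparing with the centred Gaussian law, we obtain
$$\|\mu_\theta-\mu_0\|_{TV}\le2\mathbb P(\mathcal E^c)+2\Lambda^{n/2}e^{-\sqrt\Lambda}(\sqrt{nq}+H)\to0. \tag{4.4}$$

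**Step 4: convergence of the likelihood.** Take the stationary law with $\theta=0$ as reference. By Girsanov's theorem, the process with parameter $\vartheta/\sqrt T$, started from $\mu_0$, has density $\exp(\vartheta^\star U_T-\frac12\vartheta^\star C_T\vartheta)$, where
$$C_T=\sum_i\int_0^T\gamma_i^2A_i^\star A_i\,dt,\qquad U_T=\sum_i\int_0^T\gamma_iA_i^\star dW^i .$$
By (4.3) and boundedness, replacing $\gamma_i$ with $g_i(t+\omega)$ changes these quantities by $o_{\mathbb P}(1)$.

Under the reference law, the registers are Ornstein–Uhlenbeck processes independent of $\omega$. Condition on $\omega\ge t_n$, an event of probability $1-t_n/T$, and put $t_*=T-\omega$. On $[0,T]$, the function $g_i(\cdot+\omega)$ is then supported in $[t_*+t_{i-1},t_*+t_i]$. The vectors $y_i=\int_0^Tg_i(t+\omega)dW^i_t$ are i.i.d. $\mathcal N(0,I_q)$, and
$$\bar Y^i_t=\int_{-\infty}^t\sqrt{2\Lambda^i}e^{-\Lambda^i(t-r)}dW^i_r .$$
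Since $\Lambda^i(t_n-t_i)\le n\Lambda^{-1/2}$, the choice of $g$ implies
$$\sup_{t_*+t_i\le t\le t_*+t_n}\mathbb E\|\bar Y^i_t-y_i\|^2\to0\qquad(\Lambda\to\infty).$$
Thus register $i$ stores $y_i$ during all later rounds. The Lipschitz property and Itô's isometry allow us to replace $A_i(\bar Y^1_t,\dots,\bar Y_t^{i-1})$ by $A_i(y_1,\dots,y_{i-1})$ in both integrals. Hence $(C_T,U_T)$ converges in law to $(G,U)$.

**Step 5: conclusion.** We have
$$\|C_T\|_{\rm op}\le\sum_i\sup\|A_i\|_{\rm op}^2\int_0^T\gamma_i^2\,dt .$$
The right side depends only on $(V,Z)$ and is bounded uniformly in $N$. It tends in probability to $H_0=\sum_i\sup\|A_i\|^2_{\rm op}$ as $N\to\infty$. So the contribution of $\{\|C_T\|_{\rm op}>H_0+1\}$ to (4.1) vanishes as $N\to\infty$, uniformly in $v$ and $\theta$. On the complement, the integrand is bounded independently of $\Lambda$.

Take $N=N(\Lambda)$ large enough, and then $\Lambda$ large. Step 4, the initial observation and (4.4) give both (4.1) and (b). $\square$

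## 5 Auxiliary results and proofs

### 5.1 Control of the oracle estimator

Recall that $D=C_T-C_\infty$, $h=\theta^\circ-\theta_0$ and $g=\nabla L_T(\theta^\circ)$.

**Lemma 5.1.** *Under the hypotheses of Theorem 2.3, the following hold with probability at least $1-1/p$:*

*(a) $\|h\|_\infty\vee\|g\|_\infty\le C_1\beta_T/2$;*

*(b) $x^\star C_Tx\ge\|x\|^2/4$ whenever $\|x\|_1\le4\sqrt s\|x\|$.*

*Moreover, if $p\to\infty$, then $\|D^{\mathcal{SS}}\|_{\rm op}=O_{\mathbb P}(\sqrt{\mathcal Ks/T})$ and $\|h\|=O_{\mathbb P}(\sqrt{s/T})$.*

*Proof.* Assumption $(\mathcal C)$ with a $1/4$-net, and the exponential inequality for continuous martingales, give
$$\mathbb P(\|D^{JJ}\|_{\rm op}>2x)\le2\cdot9^{|J|}e^{-Tx^2/(4\mathcal K)},\qquad\mathbb P(|v^\star\epsilon_T|>x,\ v^\star C_Tv\le4)\le2e^{-Tx^2/8}. \tag{5.1}$$
Extend vectors on $\mathcal S$ by zeros. Put $v_j=\Sigma^{-1}e_j$ for $j\in\mathcal S$, and $v_j=e_j-\Sigma^{-1}C_\infty^{\mathcal Sj}$ for $j\notin\mathcal S$. By $(\mathcal A_3')$, $v_j^\star C_\infty v_j\le2$ and $\|v_j\|\le2$.

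For $c_1$ small, union bounds in (5.1) show that, with probability at least $1-1/p$,
$$\max_{|J|\le2s}\|D^{JJ}\|_{\rm op}\le\frac1{100},\qquad\max_{J=\mathcal S\cup\{j\}}\|D^{JJ}\|_{\rm op}\le C\sqrt{\frac{\mathcal K(s+\log p)}T},$$
$$\max_j|v_j^\star\epsilon_T|\le C\sqrt{\frac{\log p}T},\qquad\|\Sigma^{-1/2}\epsilon_{T,\mathcal S}\|\le C\sqrt{\frac{s+\log p}T}.$$
The last bound uses a $1/2$-net. The quadratic variations needed in the second line are controlled by the first bound, which gives $\frac12v^\star C_\infty v\le v^\star C_Tv\le2v^\star C_\infty v$ for $2s$-sparse $v$.

From $h^\star C_Th=-h^\star\epsilon_T$ we get $\|h\|\le2\sqrt2\|\Sigma^{-1/2}\epsilon_{T,\mathcal S}\|$. Next,
$$v_j^\star g-v_j^\star C_\infty h=v_j^\star\epsilon_T+v_j^\star Dh .$$
The left side equals $-h^j$ for $j\in\mathcal S$ and $g^j$ otherwise. The right side has modulus at most $C\sqrt{\log p/T}+C\sqrt{\mathcal K}(s+\log p)/T$. Since $\mathcal K\log p\le T$, this proves (a).

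For (b), split $x$ into blocks $x_{(i)}$ of $s$ coordinates, in order of decreasing modulus. Then $\sum_i\|x_{(i)}\|\le\|x\|+\|x\|_1/\sqrt s\le5\|x\|$. Hence $|x^\star Dx|\le\|x\|^2/4$, and $(\mathcal A_3')$ gives (b). The final claims follow from (5.1) applied on $\mathcal S$ alone. $\square$

### 5.2 Hitting a Poisson codebook

Let $B'$ be a Brownian motion in $\mathbb R^m$, and let $t_0,\rho,r_t$ be as in Section 3.1. Define
$$\tau(x)=\inf\{t\in[t_0,1]:\|x-B'_t/t\|=r_t\},\qquad\mathfrak q=\mathbb P(\tau(0)\le1),$$
with $\inf\emptyset=\infty$. On $\{\tau(x)\le1\}$, let $e(x)$ be the direction of $x-B'_t/t$ at $t=\tau(x)$.

**Lemma 5.2.** *For all large $m$:*

*(a) $\rho\int\mathbb P(\tau(x)\le1)\,dx=\mathfrak q$;*

*(b) $\mathfrak q\ge1/4$;*

*(c) $\mathbb P(\tau(x)\le1)\le2e^{-m/256}$ whenever $\|x\|^2\ge m/2$.*

*Proof.* (a) The time $\tau(x)$ is the time $\tau(0)$ of the process $B'_t-tx$. Write $\tau=\tau(0)$. The Cameron–Martin formula gives
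$$\mathbb P(\tau(x)\le1)=\mathbb E\big[\mathbf 1_{\{\tau\le1\}}\exp(-\langle x,B'_\tau\rangle-\tau\|x\|^2/2)\big].$$
The integral of the exponential over $x$ is $1/\varphi_\tau(B'_\tau/\tau)$. This equals $1/\rho$ by (3.1).

(b) Put $N_t=(\|B'_t\|^2/t-m)/\sqrt{2m}$. By continuity, $\tau(0)\le1$ whenever $N_{t_0}>\sqrt{m/2}\log t_0$ and $N_1<0$. As $m\to\infty$, we have $\sqrt{m/2}\log t_0\to-1/\sqrt2$, $\mathbb E(N_1-N_{t_0})^2=2(1-t_0)\to0$ and $N_1\to_D\mathcal N(0,1)$. Therefore
$$\liminf_m\mathfrak q\ge\mathbb P\big(-1/\sqrt2<\mathcal N(0,1)<0\big)>0.26 .$$

(c) At $t=\tau(x)$ we have $\|x-B'_t/t\|^2\le m$. Hence either $\langle x,B'_t\rangle\ge t\|x\|^2/4\ge\|x\|^2/8$, or $\|B'_t\|^2\le m-\|x\|^2/2\le3m/4$. The first alternative has probability at most $e^{-\|x\|^2/128}\le e^{-m/256}$.

If $t_0\ge7/8$, the second alternative forces the martingale $S_t=\|B'_t\|^2-mt$ to reach $-m/8$. We have $\mathbb Ee^{-\mu S_1}\le e^{\mu^2m}$ for $\mu\ge0$. Doob's inequality with $\mu=1/16$ bounds this probability by $e^{-m/256}$. $\square$

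If $e$ is uniform on the unit sphere of $\mathbb R^m$ and $\|v\|\le1$, the even moments of $\sqrt m\langle e,v\rangle$ are at most the standard Gaussian ones. Thus
$$\mathbb E\exp(m\langle e,v\rangle^2/4)\le\sqrt2. \tag{5.2}$$

The next lemma shows that the frozen direction remains spread out after the codebook is fixed.

**Lemma 5.3.** *There is a sequence $\varepsilon_m\to0$ with the following property. Fix $\vartheta=(\vartheta^0,\vartheta')$. With probability at least $1-\varepsilon_m$ over the Poisson process $\Psi$, the point $\vartheta$ is $(2^{14}\delta^2/m)$-regular for both codebooks $\Psi$ and $\Psi\cup\{\vartheta'\}$.*

*Proof.* For a unit vector $v\in\mathbb R^m$, put
$$f_v(x)=\mathbb E\big[\mathbf 1_{\{\tau(x)\le1\}}\exp(2^{-9}m\langle e(x),v\rangle^2)\big].$$
Consider the two measures $\mathbb P(\tau(0)\le1,e(0)\in\cdot)$ and $\rho\int\mathbb P(\tau(x)\le1,e(x)\in\cdot)\,dx$ on the sphere. They are rotation invariant, and by Lemma 5.2(a) both have mass $\mathfrak q\le1$. So (5.2) gives $f_v(0)\le\sqrt2$ and $\rho\int f_v\le\sqrt2$.

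Let $\Psi'=\Psi-\vartheta'$. The expected number of its points in $\{\|x\|^2<m/2\}$ is at most $2^{-m/2}$. Outside this ball, Lemma 5.2(c) gives $f_v\le2e^{-m/512}\le m^{-2}$ for large $m$. The exponential formula for Poisson processes, together with $e^y-1\le2y$ on $[0,1]$, yields
$$\mathbb P\Big(\sum_{x\in\Psi',\ \|x\|^2\ge m/2}f_v(x)>4\Big)\le\exp(-4m^2+2\sqrt2m^2)\le e^{-m^2}.$$
Take an $m^{-1/2}$-net of the sphere with at most $(3\sqrt m)^m$ points, and set $\varepsilon_m=2^{-m/2}+(3\sqrt m)^me^{-m^2}$. With probability at least $1-\varepsilon_m$, we have $\sum_{x\in\Psi'}f_v(x)\le4$ for all $v$ in the net.

Fix such a $\Psi$. Under $\mathbb Q_\vartheta$ we have $\bar\xi_t=\vartheta'+B'_t/t$ up to time $\sigma$. For either codebook, $\hat u$ is therefore $0$, or equals $e(x)$ for some $x\in\Psi'\cup\{0\}$ with $\tau(x)\le1$. For $v$ in the net, it follows that
$$\mathbb E_{\mathbb Q_\vartheta}\exp(2^{-9}m\langle\hat u,v\rangle^2)\le1+\sqrt2+4<7 .$$
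Any unit vector $v'$ has a net point $v$ with $m\langle\hat u,v'\rangle^2\le2m\langle\hat u,v\rangle^2+2$. Hence $\mathbb E_{\mathbb Q_\vartheta}\exp(2^{-10}m\langle\hat u,v'\rangle^2)\le9$ for all $\|v'\|\le1$. Inequality (3.2) completes the proof. $\square$

### 5.3 Accuracy of the clock

**Lemma 5.4.** *Let $(V,Z)$ be the stationary solution of the first two equations in (4.2). Then $\arg V_0$ is uniform. As $N\to\infty$, the probability that $\chi(V_t,Z_t)=1$ on $[-1,T]$ tends to one. Moreover, $\arg V_t-\arg V_0-2\pi t/T\to0$ modulo $2\pi$, uniformly on $[-1,T]$ in probability.*

*Proof.* The equations are invariant under rotations of $V$, and the invariant law is unique. This proves the first claim. By the law of large numbers in $C([-1,T])$, $\|Z_t\|^2/N\to1/2$ uniformly in probability.

Put $r=\|V_0\|$. Stationarity and Itô's formula, applied to $\|V\|^2$ and to $\log(1+\|V\|^2)$, give $\mathbb E[r(r-\|Z_0\|)_+]=1$ and
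$$\mathbb E\frac1{(1+r^2)^2}=\mathbb E\frac{r(r-\|Z_0\|)_+}{1+r^2}\le\frac4N+\mathbb P\big(\|Z_0\|<\sqrt N/2\big)\to0 .$$
Thus $\|V_{-1}\|$, which has the law of $r$, tends to infinity in probability.

Fix $R$. With probability tending to one, $\|Z\|\ge2R$ throughout $[-1,T]$. On that event $\|V\|$ has non-negative drift below the level $2R$. It can then descend from $2R$ to $R$ only if its driving Brownian motion oscillates by at least $R$. Letting $R\to\infty$ shows that $\min_{[-1,T]}\|V_t\|\to\infty$ in probability, which gives the second claim.

The confining term is radial, so
$$d\arg V_t=\frac{2\pi}T\,dt+\frac{d\widetilde W_t}{\|V_t\|}$$
for a scalar Brownian motion $\widetilde W$. The quadratic variation of the last term over $[-1,T]$ tends to zero in probability. This proves the third claim. $\square$

## References

[1] C. Amorino, F. Pina and M. Podolskij. Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.

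[2] J. Bento, M. Ibrahimi and A. Montanari. Information theoretic limits on learning stochastic differential equations. *Proc. IEEE ISIT*, 2011.

[3] K. Chandak, V. Tkachuk, X. Tan and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

[4] Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[5] G. Ciołek, D. Marushkevych and M. Podolskij. On Lasso estimator for the drift function in diffusion models. arXiv:2209.05974.

[6] A. De Gregorio and S. M. Iacus. Adaptive LASSO-type estimation for multivariate diffusion processes. *Econometric Theory* 28, 2012.

[7] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.

[8] N. Dexheimer and N. Jeszka. Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

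[9] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

[10] S. Gaïffas and G. Matulewicz. Sparse inference of the drift of a high-dimensional Ornstein–Uhlenbeck process. *J. Multivariate Anal.* 169, 2019.

[11] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[12] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[14] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *Proc. COLT*, 2023.

[15] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

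[16] D. Marushkevych, F. Pina and M. Podolskij. Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.

[17] A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958.

[18] G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inform. Theory* 40, 1994.

[19] Y. Polyanskiy, H. V. Poor and S. Verdú. Feedback in the non-asymptotic regime. *IEEE Trans. Inform. Theory* 57, 2011.

[20] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 1997.

[21] Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

[22] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[23] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 2009.

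[24] T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2013.

[25] H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 2006.
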